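# A quadratic limit for solo spike and slab variable selection: Symmetric log-concave nuisance priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solo spike and slab method of Chen and Walker tests each regression coefficient in turn, with a Gaussian prior on all the others. We ask how many covariates it could handle if this Gaussian were replaced by the best symmetric log-concave prior. For Gaussian random designs, the Jeffreys prior on the variance, a narrow spike, and priors chosen independently of the data, the answer is of order $n^2$. When $p\ge Cn^2$, every such prior gives inconsistent inclusion probabilities, whatever the slab variance and the prior inclusion probability. The failure needs at most one active covariate and at most one correlated pair, whose fixed correlation may be arbitrarily small. Conversely, a suitably tuned Laplace prior is strongly consistent for $p\le cn^2$ when the sparsity, the signal sizes and the eigenvalues of the design covariance lie within fixed bounds. In the same setting, centred Gaussian priors with arbitrary covariance stop at order $n$, while a Cauchy prior reaches $e^{cn}$. The lower bound rests on a cotype inequality for log-concave vectors, which we derive from the slicing theorem.

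**Keywords and phrases:** Bayesian variable selection, spike and slab priors, log-concave priors, strong selection consistency, lower bound, centroid body.

## 1. Introduction

A basic question about any variable selection method is how many covariates it can handle. We study this question for the linear model

$$Y=X\beta^*+\epsilon, \tag{1}$$

where $X$ is an $n\times p$ design matrix and $\epsilon\sim N(0,I_n)$. The number of nonzero entries of $\beta^*$ stays bounded while $p$ grows with $n$.

A joint spike and slab prior can identify the true model when $\log p=o(n)$ [13], but its posterior involves $2^p$ models. Chen and Walker [5] proposed a shortcut. To decide on covariate $j$, they put a spike and slab prior on $\beta_j$ alone and integrate out the remaining coefficients under a Gaussian prior, which we call the *nuisance prior*. They state strong selection consistency for nearly exponential $p$. However, their Condition 3 bounds the largest eigenvalue of $X^TX/n$. This matrix has trace $p$ and rank at most $n$, so the condition forces $p=O(n)$.

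The natural way to improve the method is to change the nuisance prior while keeping it log-concave, since each marginal likelihood then remains the integral of a log-concave function. This class contains the Bayesian lasso with a fixed penalty [15], the elastic net, group and fused penalties, and uniform priors on convex bodies. We determine how far this improvement can go for symmetric priors that do not depend on the data. With a Gaussian design, the Jeffreys prior on the variance and a narrow spike, none is consistent once $p\ge Cn^2$. The Laplace prior attains this order.

The closest negative results concern particular priors. Hahn et al. [6] described the bias that shrinking nuisance coefficients induces in a coefficient of interest. Linero [12] computed that bias for the ridge prior with $p$ proportional to $n$, and Sáenz and Sur [16] studied posterior marginals in the same regime. Bhattacharya et al. [2] and Castillo et al. [4] showed that the Bayesian lasso posterior contracts too slowly in the sequence model. Contraction bounds do not settle our question, since a prior can estimate the nuisance vector poorly and still test one coefficient correctly.

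On the positive side, van den Boom et al. [19] approximate inclusion probabilities under general nuisance priors, and Song and Liang [18] showed that polynomial tails suffice for joint inference in very high dimension. We know of no earlier lower bound for inclusion probabilities that holds over all symmetric log-concave priors. Ours assumes no independence, exchangeability, smoothness or bound on the scale.

Section 2 describes the model. Section 3 expresses the posterior through a norm on $\mathbb R^n$ and states four lemmas. Section 4 gives the main results, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. The model

The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. The diagonal of $\Sigma$ is one, so the columns are standardized in the population rather than in the sample. For covariate $j$, the working model is

$$\begin{aligned}
&Y\mid \beta,\sigma\sim N(X\beta,\sigma^2I),\qquad \beta_j=\sigma\gamma,\qquad \beta_{-j}=\sigma\theta,\\
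&\gamma\mid Z_j=h\sim N(0,\tau_h^2)\quad (h=0,1),\qquad \mathbb P(Z_j=1)=q,\\
&\theta\sim\pi,\qquad p(\sigma^2)\propto\sigma^{-2},
\end{aligned}\tag{2}$$

with $(Z_j,\gamma)$, $\theta$ and $\sigma$ independent. Taking $\pi=N(0,\tau^2I)$ gives the prior used in the asymptotic theory of [5]. We write $\Pi_j$ for the posterior under (2), and $T_j=1\{\beta_j^*\ne0\}$. The posterior of $Z_j$ is unchanged when $Y$ is rescaled, so the unit noise variance in (1) is no restriction.

For $K\ge2$, let $\mathcal C_K$ be the set of pairs $(\Sigma,\beta^*)$ such that

- the eigenvalues of $\Sigma$ lie in $[1/K,K]$;
- $\beta^*$ has at most $K$ nonzero entries, each with absolute value in $[1/K,K]$.

The method is *strongly consistent on* $\mathcal C_K$ if $\max_j\Pi_j(Z_j\ne T_j\mid Y)\to0$ in probability, uniformly over $\mathcal C_K$.

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $e_k$ is a coordinate vector, and $g$ is a standard Gaussian vector independent of the design. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

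## 3. Posterior inference

In this section $\pi$ is an even log-concave density on $\mathbb R^d$, where $d=p-1$. Let $x$ be column $j$ of $X$, and let $W=(w_1,\dots,w_d)$ contain the other columns. For fixed $W$, let $f$ be the density of $W\theta+\epsilon'$, rescaled so that $f(0)=1$. Here $\epsilon'\sim N(0,I_n)$ is independent of $\theta$. The function $f$ is positive, continuous, even and log-concave.

Substituting $s=1/\sigma$ shows that the marginal likelihood of $\gamma$ is proportional to

$$m(\gamma)=\int_0^\infty s^{n-1}f(sY-\gamma x)\,ds .$$

Put $D(\gamma)=\log\{m(\gamma)/m(0)\}$, which is concave by Prékopa's theorem. The posterior odds of inclusion are

$$O=\frac{q}{1-q}\,\frac{B(\tau_1)}{B(\tau_0)},\qquad B(\tau)=\mathbb E_{\gamma\sim N(0,\tau^2)}\,e^{D(\gamma)}. \tag{3}$$

By a theorem of Ball [1], valid for any integrable even log-concave $f$ that is positive near the origin, the formula

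$$\|z\|=\Big(n\int_0^\infty s^{n-1}f(sz)\,ds\Big)^{-1/n} \tag{4}$$

defines a norm on $\mathbb R^n$. A response has small norm when the nuisance covariates explain it well.

We relate this norm to the moments of the prior. For a random vector $\xi$, let $\Gamma(\xi)$ be its $L_n$-centroid body, the symmetric convex set with support function $h(u)=(\mathbb E|\langle u,\xi\rangle|^n)^{1/n}$. For any linear map $A$ we have $\Gamma(A\xi)=A\Gamma(\xi)$. Part (a) of the first lemma is standard [3, 11, 14], and we prove it for completeness.

**Lemma 1.** *(a) Let $\xi$ have an even log-concave density $\psi$ on $\mathbb R^l$, with $l\le n$, and let $R$ be the closure of $\{\psi\ge e^{-n}\psi(0)\}$. Then $cR\subset\Gamma(\xi)\subset CR$ and $\psi(0)\operatorname{vol}R\ge e^{-n}$.*

*(b) The norm (4) is within absolute constant factors of the norm with unit ball $\Gamma(W\theta+\epsilon')$. Moreover,*

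$$f(z)\ge e^{-n}\ \text{ if }\|z\|\le\tfrac13,\qquad f(z)\le e^{n-n\|z\|/3},\qquad \|z\|\le 2|z|/\sqrt n. \tag{5}$$

The next lemma is a cotype inequality, and it is the source of the exponent $2$. Comparing $n$th and second moments directly would give the factor $n^2$ in place of $n$.

**Lemma 2.** *Let $\xi$ have an even log-concave density on $\mathbb R^d$, and let $h$ be the support function of $\Gamma(\xi)$. Then*

$$\sum_{k=1}^d h(e_k)^2\le Cn\,\{\mathbb E\,h(g)\}^2 .$$

*If $\xi$ is Gaussian, the factor $n$ can be removed.*

Let $\mu=\mathbb E(\|g\|\mid W)$. To adjust for an active covariate $w_k$, the nuisance prior should make $\|w_k\|$ much smaller than $\mu$. The next lemma shows that in high dimension it cannot do so for all $k$.

**Lemma 3.** *There are absolute constants $C_0$ and $b_0\ge1$ with the following property. Let $W$ have independent $N(0,1)$ entries, and let $k$ be an independent uniform index. If $p\ge C_0n^2$, or if $\pi$ is Gaussian and $p\ge C_0n$, then*

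$$\mathbb P(\|w_k\|\ge 2\mu/b_0)\ge 1/3 .$$

The last lemma turns information about the norm into bounds on the likelihood.

**Lemma 4.** *Let $x$ and $Y$ be linearly independent, and put $\Delta=\min_{s\in\mathbb R}\|x-sY\|$.*

*(i) There is a vector $\nu$, not depending on $x$, such that $D(\gamma)\le\gamma\langle\nu,x\rangle$ and $|\langle\nu,z\rangle|\le18n\|z\|$ for all $\gamma,z$. If $|x|\le2\sqrt n$ and $\tau_0\le1/n$, then $c\le B(\tau_0)\le C$.*

*(ii) For all $\gamma$, $e^{D(\gamma)/(n-1)}\le C(1+|\gamma|\,\|x\|)\,e^{-|\gamma|\Delta/9}$.*

*(iii) If $\Delta\le c\|x\|$, then, after possibly replacing $x$ by $-x$, we have $e^{D(\gamma)/(n-1)}\ge1+c\gamma\|x\|$ for $0\le\gamma\le1/(6\Delta)$.*

*(iv) If $\|Y-bx\|\le(1-\alpha)\|Y\|$ with $b>0$ and $0<\alpha\le1/2$, then $D(\bar\gamma)\ge\alpha n-\log(Cn)$ for some $0<\bar\gamma\le Cb/\|Y\|$.*

## 4. Main results

The prior may depend on $n$, $p$ and $j$, but not on $X$ or $Y$. The lower bound uses three conditions.

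**Condition 1.** *Nuisance prior: $\pi$ is an even log-concave density.*

**Condition 2.** *Spike and slab: $0\le\tau_0\le1/n$, while $\tau_1>0$ and $q\in(0,1)$ are arbitrary.*

**Condition 3.** *Dimension: either $p\ge C_0n^2$, or $\pi$ is Gaussian and $p\ge C_0n$.*

**Theorem 1.** *Fix $\rho\in(0,1)$. There are positive constants $b_1,c,C,n_0$, depending only on $\rho$, such that the following holds. Suppose that $n\ge n_0$ and that Conditions 1–3 hold for covariate $j$. Then there is an index $k\ne j$ such that, in at least one of the configurations*

$$\begin{aligned}
&\text{null:} &&\Sigma=I, &&\beta^*=0,\\
&\text{active:} &&\Sigma=I, &&\beta^*=b_1e_j,\\
&\text{proxy:} &&\Sigma=I+\rho(e_je_k^T+e_ke_j^T), &&\beta^*=b_0e_k,
\end{aligned}$$

*we have, with probability at least $c$,*

$$\Pi_j(Z_j\ne T_j\mid Y)\ \ge\ \max\big\{c,\ 1-C(q^{1/4}+n^{-1/2})\big\}. \tag{6}$$

Thus if $q\to0$, as in [5], there is an event of probability bounded away from zero on which the posterior becomes certain of the wrong answer. No fixed cutoff for the inclusion probability can repair this.

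Condition 2 covers the spikes of [5], which satisfy $n\tau_0\to0$, as well as a point mass. The proof uses only that the slab density is even and nonincreasing on $[0,\infty)$. All three configurations have well-conditioned covariance matrices. Hence the nearly exponential range cannot be recovered by moving the eigenvalue bound of [5] from $X^TX/n$ to $\Sigma$.

A heuristic calculation explains the order $n^2$. Under a Laplace prior with rate $\lambda$, moving one coordinate of $\theta$ by a constant costs about $\lambda$ in log prior density. It gains about $n$ in log likelihood, so we need $\lambda\lesssim n$. The other coordinates add variance $2p/\lambda^2$ to the noise, which stays bounded when $\lambda\gtrsim\sqrt p$. Both requirements can be met when $p\lesssim n^2$. The next theorem confirms this.

**Theorem 2.** *Fix $K\ge2$. There are positive constants $a,\zeta,c$, depending only on $K$, with the following property. Take $\tau_0\le1/n$, $\tau_1=1$ and $q/(1-q)=e^{-\zeta n}$. Suppose the coordinates of $\theta$ are independent and one of the following holds:*

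*(a) they are $N(0,1/(an))$, and $p\le cn$;*

*(b) they are centred Laplace with rate $an$, and $p\le cn^2$;*

*(c) they are centred Cauchy with scale $e^{-an}$, and $p\le e^{cn}$.*

*Then $\sum_j\Pi_j(Z_j\ne T_j\mid Y)\le e^{-cn}$ with probability tending to one, uniformly over $\mathcal C_K$.*

With $\rho=1/2$, the configurations of Theorem 1 belong to $\mathcal C_K$ for every $K$ above an absolute constant $K_0$. The two theorems therefore match.

**Corollary 1.** *Let $K\ge K_0$. Some sequence of priors satisfying Conditions 1 and 2 is strongly consistent on $\mathcal C_K$ if $p\le c_Kn^2$. None is if $p\ge C_0n^2$ for infinitely many $n$. For centred Gaussian nuisance priors, the same statements hold with $n$ in place of $n^2$.*

## 5. Discussion

In the setting of Section 2, replacing the Gaussian nuisance prior by the best symmetric log-concave prior raises the attainable dimension from order $n$ to order $n^2$. Independent Laplace coordinates already achieve this, so dependence and unequal scales can gain at most a constant factor. Theorem 2(c) shows that treating one covariate at a time is not itself the obstacle, although the Cauchy prior gives up log-concavity of the integrals.

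We have not determined the best constants, and the error probability in Theorem 1 may be small. Theorem 2 uses exponentially small prior odds, and we do not claim it for $q\sim1/p$. The lower bound does not cover asymmetric priors, priors built from the data, or hyperpriors that destroy log-concavity.

## Appendix A: Proofs

Besides the theorems of Prékopa and Ball, we use four known facts.

- **Borell's inequality** [3]. If $\xi$ is log-concave, then $(\mathbb E|\langle u,\xi\rangle|^n)^{1/n}\le Cn(\mathbb E\langle u,\xi\rangle^2)^{1/2}$.
- **Urysohn's inequality** [3]. The support function of a convex body $A\subset\mathbb R^n$ has average at least $c\sqrt n(\operatorname{vol}A)^{1/n}$ over the unit sphere.
- **The slicing theorem** of Klartag and Lehec [8]. A centred log-concave density $\psi$ on $\mathbb R^n$ with covariance $V$ satisfies $\psi(0)^{1/n}(\det V)^{1/(2n)}\le C$.
- **Gaussian norm bounds.** For any norm and any $t>0$, Latała's small ball inequality [10] and the Gaussian Poincaré inequality give

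$$\mathbb P(\|g\|\le t\,\mathbb E\|g\|)\le Ct,\qquad \operatorname{Var}\|z+g\|\le\max_{|v|=1}\|v\|^2\quad\text{for fixed }z. \tag{7}$$

**Proof of Lemma 1.** Let $\|\cdot\|_R$ be the norm with unit ball $R$. The maximum of $\psi$ is at zero, and log-concavity along rays gives

$$e^{-n}1\{\|z\|_R<1\}\le\psi(z)/\psi(0)\le e^{n-n\|z\|_R}. \tag{8}$$

For integers $t\ge0$,

$$\int\|z\|_R^t\,e^{-n\|z\|_R}dz=l\,(l+t-1)!\,n^{-l-t}\operatorname{vol}R .$$

Taking $t=0$ and using (8) gives $e^{-n}\le\psi(0)\operatorname{vol}R\le e^n$. Taking $t=n$ then gives $\mathbb E\|\xi\|_R^n\le(4e^2)^n$, so $\Gamma(\xi)\subset4e^2R$.

Conversely, let $z_0$ maximize $\langle u,z\rangle$ over $R$. On $\frac34z_0+\frac14R\subset R$ we have $\langle u,z\rangle\ge\langle u,z_0\rangle/2$. This set has probability at least $(4e^2)^{-n}$, so $\Gamma(\xi)\supset R/(8e^2)$.

For (b), apply (8) to $f$ and integrate along a ray. This gives $\|z\|_R/e\le\|z\|\le e\|z\|_R$, which yields the equivalence of norms and the first two bounds in (5). Since $\pi$ is even, averaging over $\pm\theta$ gives $f(z)\ge e^{-|z|^2/2}$. Hence $\|z\|_R\le|z|/\sqrt{2n}$, and the third bound follows. ∎

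**Proof of Lemma 2.** Put $\bar h=\mathbb E h(g)$. For a unit vector $u$, Jensen's inequality gives $\bar h\ge\mathbb E h(\langle g,u\rangle u)=\sqrt{2/\pi}\,h(u)$. If $\xi$ is Gaussian, then $h^2$ is a quadratic form, and (7) gives $\sum_kh(e_k)^2=\mathbb E h(g)^2\le C\bar h^2$.

In general, let $V$ be the covariance of $\xi$. Let $P$ project onto its leading $\min(n,d)$ eigenvectors, and let $S$ be the sum of the remaining eigenvalues. The bound above and Borell's inequality give

$$\sum_kh(Pe_k)^2\le\frac\pi2\,n\bar h^2,\qquad \sum_kh(e_k-Pe_k)^2\le Cn^2S .$$

It remains to prove $\bar h\ge c\sqrt{nS}$ when $d>n$. For this we use the link between centroid bodies and slicing developed in [9, 14].

Let $G$ be an $n\times d$ standard Gaussian matrix with rows $g_i^T$. For fixed $G$, the support function of $\Gamma(G\xi)$ is $u\mapsto h(G^Tu)$. Its expectation over $G$ is $\bar h$ at every unit vector. Urysohn's inequality, Lemma 1(a) and the slicing theorem give

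$$\bar h\ge c\sqrt n\;\mathbb E\{\operatorname{vol}\Gamma(G\xi)\}^{1/n}\ge c\sqrt n\;\mathbb E\det(GVG^T)^{1/(2n)} .$$

The determinant is $\prod_{i\le n}\delta_i^2$, where $\delta_i$ is the distance from $V^{1/2}g_i$ to the span of the preceding such vectors. Given those vectors, $\delta_i^2$ is a weighted sum of $\chi_1^2$ variables with total weight at least $S$. Concavity of the logarithm gives $\mathbb E\log\delta_i^2\ge\log S+\mathbb E\log\chi_1^2$. By Jensen's inequality, the last expectation in the display is at least $c\sqrt S$. ∎

**Proof of Lemma 3.** Let $\Gamma=\Gamma((\theta,\epsilon'))\subset\mathbb R^d\times\mathbb R^n$. Let $\|\cdot\|_L$ be the norm with unit ball

$$L=\Gamma(W\theta+\epsilon')=\{Wu+z:(u,z)\in\Gamma\}.$$

*Step 1: representations of $g$ make little use of column $k$.* Let $F=\{(u,z):Wu+z\in\mathbb Rg\}$, and let $H$ be the support function of $\Gamma\cap F$. We show that, with probability at least $9/10$,

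$$H(e_k,0)\le\frac1{5\|g\|_L}. \tag{9}$$

Let $P$ project onto $g^\perp$, and condition on $g$ and $PW$. These determine $F$. Let $\theta'$ have density proportional to $\pi(u)e^{-|PWu|^2/2}$. This density is even and log-concave, and it is Gaussian if $\pi$ is.

For $v\ne0$, consider the $n$-dimensional vector $(P(W\theta+\epsilon'),\langle v,\theta\rangle)$. The largest $t$ for which $(0,t)$ lies in its centroid body is $H(v,0)$. Its density at $(0,t)$ is proportional to the density of $\langle v,\theta'\rangle$ at $t$. Applying Lemma 1(a) in dimensions $n$ and $1$, we see that $H(v,0)$ is within absolute constant factors of $(\mathbb E|\langle v,\theta'\rangle|^n)^{1/n}$. Lemma 2 therefore gives

$$\sum_{l=1}^dH(e_l,0)^2\le Cn\bar H^2,\qquad \bar H=\mathbb E_{v\sim N(0,I_d)}H(v,0). \tag{10}$$

Put $\hat g=g/|g|$. By the definition of $F$,

$$1/\|g\|_L=H(W^T\hat g,\hat g)/|g| .$$

Reflecting $z$ in $g^\perp$ preserves both $\Gamma$ and $F$. Hence $H(v,\hat g)=H(v,-\hat g)$, and convexity gives $H(v,\hat g)\ge H(v,0)$. The vector $W^T\hat g$ is standard Gaussian and independent of $(g,PW)$.

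Now apply the small ball bound in (7) to $H(W^T\hat g,0)$, and Markov's inequality to $|g|^2$ and to the uniform index in (10). With probability at least $9/10$,

$$H(e_k,0)\le C\sqrt{n/d}\;\bar H,\qquad \|g\|_L\le C\sqrt n/\bar H .$$

This proves (9) when $p\ge C_0n^2$ and $C_0$ is large. For Gaussian $\pi$ the factor $n$ in (10) is absent, and $p\ge C_0n$ suffices.

*Step 2: exchanging $g$ and $w_k$.* Let $W_0$ be $W$ with column $k$ set to zero. Define the compact symmetric convex set

$$Q=\{(a,b,t): W_0u+z=aw_k+bg\text{ and }u_k=t\text{ for some }(u,z)\in\Gamma\}.$$

In the basis $(w_k,g)$, the section of $L$ by their span is $L_2=\{(a+t,b):(a,b,t)\in Q\}$. Put

$$\varrho_1=\max_{Q\cap\{a+t=0\}}b=1/\|g\|_L,\qquad \varrho_2=\max_{Q\cap\{b+t=0\}}a .$$

Exchanging $w_k$ and $g$ preserves the joint law of $(k,W,g)$ and interchanges $a$ and $b$. Thus $\varrho_1,\varrho_2>0$, and (9) shows that with probability at least $4/5$,

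$$|t|\le\varrho_1/5\ \text{ on }Q\cap\{a+t=0\},\qquad |t|\le\varrho_2/5\ \text{ on }Q\cap\{b+t=0\}. \tag{11}$$

Let $a_*,b_*,t_*$ be the maxima of the three coordinates over $Q$, and put $M=\max(a_*,b_*)$. We claim that (11) implies $t_*\le4M$.

Suppose not. By symmetry we may assume $\varrho_1\ge\varrho_2$. Choose points $P_0=(a',b',t_*)$ and $P_1=(-t_1,\varrho_1,t_1)$ in $Q$. Since $|t_1|\le\varrho_1/5$ and $\varrho_1\le M$,

$$0<\omega:=\frac{\varrho_1+t_1}{b'+t_*}\le\frac{2\varrho_1}{5M}\le\frac25 .$$

The point $(P_1-\omega P_0)/(1+\omega)$ lies in $Q\cap\{b+t=0\}$. It has

$$|t|=\frac{\varrho_1-\omega b'}{1+\omega}\ge\frac{3\varrho_1}{7}>\frac{\varrho_2}{5},$$

which contradicts (11). This proves the claim.

The event (11) is invariant under the exchange. So, with probability at least $2/5$, it holds together with $a_*\le b_*$. Every first coordinate in $L_2$ then has absolute value at most $5b_*$. The set $L_2$ contains $(\kappa,0)$, where $\kappa=1/\|w_k\|_L$, and some point $(\kappa',b_*)$. By symmetry and convexity it contains $(0,\kappa b_*/(\kappa+|\kappa'|))$. Hence $\varrho_1\ge\kappa/10$, that is, $\|w_k\|_L\ge\|g\|_L/10$.

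By Lemma 1(b), $\|w_k\|\ge c\|g\|$ with probability at least $2/5$. By (7), $\|g\|\ge c\mu$ except with probability $1/15$. The lemma follows. ∎

**Proof of Lemma 4.** Rescaling $Y$ does not change $D$, so assume $\|Y\|=1$. Then $e^{D}=nm$.

(i) The function $\Psi(z)=\log\{n\int_0^\infty s^{n-1}f(sY-z)ds\}$ is finite and concave, with $\Psi(0)=0$ and $D(\gamma)=\Psi(\gamma x)$. If $\|z\|\le1/6$, restricting the integral to $s\le1/6$ and using (5) gives $\Psi(z)\ge-3n$. By concavity, $\Psi(z)\ge-18n\|z\|$ on this ball. A supergradient $\nu$ of $\Psi$ at zero therefore has the stated properties.

If $|x|\le2\sqrt n$, then $\|x\|\le4$. Thus $D(\gamma)\le72n|\gamma|$ everywhere, and $D(\gamma)\ge-72n|\gamma|$ for $|\gamma|\le1/24$. These give the bounds on $B(\tau_0)$.

(ii) Write $x=s_0Y+z$ with $\|z\|=\Delta$, so that $\|x\|-\Delta\le|s_0|\le2\|x\|$. With $u=s-\gamma s_0$,

$$\|sY-\gamma x\|=\|uY-\gamma z\|\ge\max(|\gamma|\Delta,\ |u|-|\gamma|\Delta)\ge(|u|+|\gamma|\Delta)/3 .$$

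Also $s\le(1+2|\gamma|\,\|x\|)(1+|u|)$. Now use (5) and $\int(1+|u|)^{n-1}e^{-n|u|/9}du\le C^n$.

(iii) After a change of sign, $s_0\ge\|x\|/2$. For $0\le\gamma\le1/(6\Delta)$, restricting to $0\le u\le1/6$ gives

$$e^{D(\gamma)}\ge(n/6)e^{-n}(\gamma\|x\|/2)^{n-1}\ge(e\gamma/\gamma_0)^{n-1},\qquad\gamma_0=C/\|x\| .$$

The point $\gamma_0$ lies in this range when $\Delta/\|x\|$ is small enough. For $\gamma\ge\gamma_0$ we have $e\gamma/\gamma_0\ge1+\gamma/\gamma_0$. For $\gamma\le\gamma_0$, concavity gives $D(\gamma)\ge(n-1)\gamma/\gamma_0$. In both cases $e^{D(\gamma)/(n-1)}\ge1+\gamma/\gamma_0$.

(iv) By decreasing $b$, assume that $z=Y-bx$ has norm $1-\alpha$. Then $n\int_0^\infty s^{n-1}f(sz)ds\ge e^{\alpha n}$. By (5), the range $s>C$ contributes at most $1/2$. Hence $s_1^{n-1}f(s_1z)\ge ce^{\alpha n}/n$ for some $s_1\in(0,C]$.

Put $\bar\gamma=(1-1/n)s_1b$. For $s=(1-1/n)s_1+u/n$ with $0\le u\le1/3$,

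$$sY-\bar\gamma x=(1-1/n)s_1z+(1/n)uY .$$

Log-concavity, (5) and $f\le1$ give $f(sY-\bar\gamma x)\ge f(s_1z)/e$. Also $s^{n-1}\ge s_1^{n-1}/e$. Integrating over these $s$ gives $e^{D(\bar\gamma)}\ge ce^{\alpha n}/n$. ∎

**Proof of Theorem 1.** Put $b=\rho/b_0$ and $\alpha=b^2/8$. Let $r\in(0,1/2]$ be small in terms of $\alpha$, and set $b_1=r/\sqrt{1-r^2}$.

We construct the three configurations from one standard Gaussian matrix $W$, a uniform index $k$, and independent standard Gaussian vectors $y,g_1,\dots,g_5$:

$$\begin{aligned}
&\text{active:} && x=ry+\sqrt{1-r^2}\,g_1, && Y=y/\sqrt{1-r^2};\\
&\text{proxy:} && \tilde x=\rho w_k+\sqrt{1-\rho^2}\,g_2, && \tilde Y=b_0w_k+g_3;\\
&\text{null:} && \tilde x=g_4, && \tilde Y=g_5 .
\end{aligned}$$

They share the norm (4). A tilde marks a configuration in which covariate $j$ is inactive. Let $\mathcal G$ be the event that all three versions of column $j$ have Euclidean length at most $2\sqrt n$. Its probability tends to one.

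Condition on a pair $(W,k)$ with $\|w_k\|\ge2\mu/b_0$. We will find an event of conditional probability bounded below with the following property. On its intersection with $\mathcal G$, one of the inactive configurations and some $\bar\gamma>0$ satisfy

$$\begin{gathered}
\tilde D(\gamma)\ge0\quad\text{and}\quad e^{D(\pm\gamma)}\le e^{\tilde D(\gamma)/2}+e^{\tilde D(\gamma)}/n\qquad(0\le\gamma\le\bar\gamma),\\
\int_{\mathbb R}e^{D}\le\frac1n\int_0^{\bar\gamma}e^{\tilde D}.
\end{gathered}\tag{12}$$

Here $\tilde x$ may be replaced by $-\tilde x$, which does not change the odds. Put $\lambda=\max_{|v|=1}\|v\|$.

*Case 1: $\lambda\le r\mu$.* We use the proxy configuration. The constants $c,C$ in this case are absolute.

The function $\phi(t)=\mathbb E_g\|tw_k+g\|$ is convex, with $\phi(0)=\mu$. By Jensen's inequality, $\Phi:=\phi(b_0)\ge2\mu$. Now $\mathbb E\|\tilde Y\|=\Phi$, and $\tilde Y-b\tilde x$ has the law of $(1-b^2)b_0w_k+\sqrt{1+b^2(1-\rho^2)}\,g$. Therefore

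$$\mathbb E\|\tilde Y-b\tilde x\|\le(1-b^2)\Phi+b^2\mu+b^2\mu/2\le(1-2\alpha)\Phi .$$

By (7), both norms have variance at most $2\lambda^2\le r^2\Phi^2$. For small $r$, with probability at least $1/2$ we thus have $\|\tilde Y\|\ge\mu$ and $\|\tilde Y-b\tilde x\|\le(1-\alpha)\|\tilde Y\|$.

For large $n$, Lemma 4(iv) then gives $\bar\gamma\le C/\mu$ with $\tilde D(\bar\gamma)\ge\alpha n/2$. On $\mathcal G$ we have $\|\tilde x\|\le2\sqrt n\,\mu$, so Lemma 4(i) gives $\bar\gamma\ge c\alpha/(\mu\sqrt n)$. By concavity,

$$\tilde D(\gamma)\ge c\alpha n\mu\gamma\ \text{ on }[0,\bar\gamma],\qquad \int_0^{\bar\gamma}e^{\tilde D}\ge\frac{c\alpha\,e^{\alpha n/4}}{\mu\sqrt n}. \tag{13}$$

In the active configuration, take $\nu$ from Lemma 4(i), so that $|\nu|\le18n\lambda$. Choose $\nu_0$ of dual norm one with $\langle\nu_0,y\rangle=\|y\|$, so that $|\nu_0|\le\lambda$. Both vectors are independent of $g_1$. For small $r$, with probability at least $1/2$,

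$$\|y\|,\|g_1\|\in[\mu/2,2\mu],\qquad|\langle\nu,g_1\rangle|\le Crn\mu,\qquad|\langle\nu_0,g_1\rangle|\le Cr\mu .$$

Then $\|x\|\le4\mu$ and $|\langle\nu,x\rangle|\le Crn\mu$. For every $s$ we have $|s|\,\|y\|\le|\langle\nu_0,g_1\rangle|+\|g_1-sy\|$. Hence $\|g_1\|\le2\|g_1-sy\|+|\langle\nu_0,g_1\rangle|$, and so $\Delta\ge\mu/8$.

Lemma 4(i) now gives $D(\gamma)\le Crn\mu|\gamma|$ everywhere. Lemma 4(ii) gives $D(\gamma)\le-c\mu|\gamma|$ for $|\gamma|\ge C/\mu$. Thus $\int e^D\le Ce^{Crn}/\mu$. Comparing with (13) proves (12) when $r/\alpha$ is small and $n$ is large. This fixes $r$.

*Case 2: $\lambda>r\mu$.* We use the null configuration. Constants may now depend on $r$.

Choose a unit vector $v$ with $\|v\|=\lambda$. A norming functional of $v$ has Euclidean length at most $\lambda$, so it equals $\lambda v$. Consequently

$$\|z\|\ge\lambda|\langle v,z\rangle|\quad\text{for all }z. \tag{14}$$

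Write $z^\perp=z-\langle v,z\rangle v$ and $\mu'=\mathbb E_g\|g^\perp\|$. By Jensen's inequality, $0<\mu'\le\mu$.

In the active configuration put $s_1=\langle v,x\rangle/\langle v,y\rangle$. By (14), $\|x-sy\|\ge\lambda|s-s_1|\,|\langle v,y\rangle|$ for every $s$. Hence

$$\|x-s_1y\|\le\Delta\Big(1+\frac{\|y\|}{\lambda|\langle v,y\rangle|}\Big).$$

Given $\langle v,x\rangle$ and $\langle v,y\rangle$, the vector $x-s_1y$ is distributed as $g^\perp$ times a scalar that is at least $1/2$. By (7) and Markov's inequality, with probability at least $1/2$,

$$\|x\|,\|y\|\le C\mu,\qquad|\langle v,y\rangle|\ge c,\qquad\|x-s_1y\|\ge c\mu'.$$

On this event $\Delta\ge c\mu'$. Use Lemma 4(i) for $\mu|\gamma|\le1$ and Lemma 4(ii) otherwise. This gives

$$U(\gamma):=e^{D(\gamma)/(n-1)}\le(1+C\mu|\gamma|)e^{-c\mu'|\gamma|}\le C_1(\mu/\mu')\,e^{-c\mu'|\gamma|/2}. \tag{15}$$

Let $t$ be a large constant. In the null configuration, consider the event

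$$\langle v,\tilde x\rangle,\ \langle v,\tilde Y\rangle\in[t,2t],\qquad\|\tilde x^\perp\|,\ \|\tilde Y^\perp\|\le2\mu'.$$

Its four conditions are independent, so its probability is bounded below in terms of $t$. On it, $\|\tilde x\|\ge tr\mu$ by (14), and cancelling the component along $v$ gives $\tilde\Delta\le6\mu'$. For large $t$, Lemma 4(iii) gives

$$\tilde U(\gamma):=e^{\tilde D(\gamma)/(n-1)}\ge1+ct\mu\gamma\qquad\text{for }0\le\gamma\le\bar\gamma:=1/(36\mu').$$

By (15), we can fix $t$, depending only on $r$, so large that for $0\le\gamma\le\bar\gamma$:

- $U(\pm\gamma)^2\le\tilde U(\gamma)$ if $\mu\gamma\le1$;
- $2U(\pm\gamma)\le\tilde U(\gamma)$ if $\mu\gamma\ge1$;
- $\tilde U(\gamma)\ge2C_1\mu/\mu'$ if $\gamma\ge\bar\gamma/2$.

The first two bounds give the first line of (12). The third, with (15), gives $\int e^D\le C2^{-n}\int_0^{\bar\gamma}e^{\tilde D}$. This proves (12) for large $n$.

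*Conclusion.* By Lemma 3 and the two cases, (12) and $\mathcal G$ hold together with probability at least $c=c(\rho)$. Integrate against the slab density, which is even and nonincreasing on $[0,\infty)$. Use the first line of (12) and the Cauchy–Schwarz inequality for $|\gamma|\le\bar\gamma$, and the second line for $|\gamma|>\bar\gamma$. This gives

$$B(\tau_1)\le2\min\{\tilde B(\tau_1),\tilde B(\tau_1)^{1/2}\}+3\tilde B(\tau_1)/n .$$

By (3) and Lemma 4(i),

$$O\le C\min\Big\{\tilde O,\ \Big(\frac{q\,\tilde O}{1-q}\Big)^{1/2}+\frac{\tilde O}{n}\Big\}.$$

The first bound shows that $O\le1$ or $\tilde O\ge1/C$. If $q\le1/2$, put $\delta=q^{1/4}+n^{-1/2}$. The second bound then shows that $O\le C\delta$ or $\tilde O\ge1/\delta$. If $q>1/2$, the second term in (6) is negative for large $C$.

The posterior error is $1/(1+O)$ in the active configuration and $\tilde O/(1+\tilde O)$ in an inactive one. Hence (6) holds in one of the three with probability at least $c/3$. Averaging over $k$ gives a fixed index with this property. ∎

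**Proof of Theorem 2.** We follow the prior mass argument of Schwartz [17]. Constants $C$ depend only on $K$. Put $\zeta=\frac14\log(1+K^{-3})$, and let $\eta>0$ be small in terms of $K$. We first assume that, for large $n$:

**(P1)** $\pi\{|\theta-b|\le\eta\}\ge e^{-\eta n}$ whenever $b$ has at most $K$ nonzero entries, all bounded by $K$ in absolute value.

**(P2)** There is an integer $1\le\kappa\le p$ with $\kappa\log(ep/\kappa)\le\eta^3n$ such that, except with $\pi$-probability $e^{-n}$, $\theta$ is within distance $\eta$ of a vector with at most $\kappa$ nonzero entries.

In particular, $\kappa$ and $\log p$ are at most $\eta^3n$. For $\vartheta\in\mathbb R^p$, put

$$\ell(\vartheta)=\int_0^\infty s^{n-1}e^{-|sY-X\vartheta|^2/2}ds .$$

Let $M_{hj}$ be the prior mean of $\ell(\vartheta)$ given $Z_j=h$, where $\vartheta_j=\gamma$ and $\vartheta_{-j}=\theta$. The inclusion odds are $e^{-\zeta n}M_{1j}/M_{0j}$. We use three observations.

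First, $\ell(\vartheta)/\ell(\beta^*)$ is a likelihood ratio for the direction $Y/|Y|$. Its conditional mean given $X$ is therefore one.

Second, with probability tending to one,

$$1-\eta\le\frac{|s\epsilon+Xu|^2}{n(s^2+u^T\Sigma u)}\le1+\eta \tag{16}$$

for all nonzero $(s,u)$ such that $u$ has at most $\kappa$ nonzero entries outside the support of $\beta^*$. Indeed, the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [7]. Take $l\le\kappa+K+1$ and $t=\eta\sqrt n/6$, and sum over at most $e^{\eta^3n}$ supports.

Third, call a vector $w$ with $|w|\le2\eta$ *exceptional* if $|Xw|^2>32K\eta^2n$. For fixed $w$, this has probability at most $\mathbb P(\chi_n^2>8n)\le e^{-2n}$.

Each bound below holds with probability tending to one, uniformly over $\mathcal C_K$.

*The correct hypothesis.* Given $Z_j=T_j$, (P1) shows that $\{|\vartheta-\beta^*|\le2\eta\}$ has prior mass at least $e^{-2\eta n}$. By Markov's inequality, except with probability $pe^{-n}$, the part where $\vartheta-\beta^*$ is exceptional has mass at most $e^{-n}$ for every $j$. On the rest, (16) gives $|sY-X\vartheta|\le(1+C\eta)\sqrt n$ for $s\in[1,1+\eta]$. Thus

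$$\min_jM_{T_j,j}\ge e^{-n/2-C\eta n}. \tag{17}$$

*False inclusion.* By Stirling's formula, $\int_0^\infty s^{n-1}e^{-tns^2/2}ds\le(et)^{-n/2}$ for $t>0$ and $n\ge4$. Hence $\ell(\beta^*)\le e^{-n/2+C\eta n}$ by (16). The first observation and Markov's inequality give

$$\sum_jM_{1j}\le pe^{\eta n}\ell(\beta^*)\le e^{-n/2+C\eta n}. \tag{18}$$

*False exclusion.* Let $T_j=1$ and $Z_j=0$. Write $\vartheta=u+w$, where $u$ keeps the $\min(\kappa,d)$ largest coordinates of $\theta$ in absolute value, and $u_j=0$. The set where $|w|>2\eta$ or $w$ is exceptional depends on the data only through $X$. Its expected prior mass is at most $2e^{-n}$, by (P2) and $\tau_0\le1/n$. By the first observation and Markov's inequality, it contributes at most $e^{-n/2}\ell(\beta^*)$ to $M_{0j}$.

For the other $\vartheta$, we have $(s\beta^*-u)^T\Sigma(s\beta^*-u)\ge s^2K^{-3}$. So (16) gives

$$|sY-X\vartheta|^2\ge(1-\eta)|sY-Xu|^2-|Xw|^2/\eta\ge(1-\eta)^2(1+K^{-3})ns^2-C\eta n .$$

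Integrating over $s$ and adding the two contributions,

$$M_{0j}\le e^{-n/2-2\zeta n+C\eta n}. \tag{19}$$

By (17)–(19), the sum of the posterior errors is at most $(K+1)e^{-\zeta n+C\eta n}$. Fix $\eta$ so that $C\eta\le\zeta/2$.

It remains to check (P1) and (P2). Take $a=\eta/(2K^3)$, and then take $c$ small.

(a) Translation by $b$ reduces the Gaussian measure of a centred ball by a factor of at most $e^{anK^3/2}$. Also $\mathbb E|\theta|^2\le p/(an)\le\eta^2/4$. Markov's inequality gives (P1), and (P2) holds with $\kappa=p$.

(b) Translation by $b$ reduces the Laplace density by a factor of at most $e^{anK^2}$. Also $\mathbb E|\theta|^2\le2p/(an)^2\le\eta^2/4$, so (P1) holds.

For (P2), take $\kappa=\min(p,\lceil n^{2/3}\rceil)$. We may assume $\kappa<p$. Put $t=\eta/(2\sqrt n)$. The independent variables $\theta_l^2\,1\{|\theta_l|\le t\}/t^2$ lie in $[0,1]$, and their sum has mean at most $n$. By Chernoff's bound, the sum exceeds $\eta^2/t^2=4n$ with probability at most $e^{-2n}$. More than $\kappa$ coordinates exceed $t$ in absolute value with probability at most $(pe^{-ant})^\kappa\le e^{-2n}$. This proves (P2).

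(c) Put $t=\eta/\sqrt p$. Then $p\,\pi\{|\theta_1|>t\}\le pe^{-an}/t\le e^{-an/2}$. All coordinates of $\theta-b$ lie in $[-t,t]$ with probability at least $\frac12(te^{-an}/C)^K\ge e^{-\eta n}$, which gives (P1). With $\kappa=\min(p,\lceil2/a\rceil)$, more than $\kappa$ coordinates exceed $t$ in absolute value with probability at most $e^{-n}$. This gives (P2). ∎
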